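# Nonconvex ADMM for Rigid Registration Converges Globally beyond the Tightness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares registration of $M$ point sets in $\mathbb R^d$ is a rank-constrained semidefinite program. REG-ADMM is a nonconvex solver for it that needs only $d$ eigenvectors per iteration. Singh and Chaudhury proved local convergence at low noise, where the convex relaxation is tight, and observed oscillations at high noise. We prove that the algorithm keeps working after the relaxation has failed. Let $\sigma_*$ be the noise level at which tightness is lost. For almost every noise direction there is $b>0$ such that, for every small fixed penalty $\rho$, REG-ADMM converges to the global optimum from every initialization at all noise levels up to $\sigma_*+b\rho$. We also locate the onset of instability. Just beyond $\sigma_*$, the dual certificate has one negative eigenvalue $s_1$, and the critical penalty is $(1+o(1))|s_1|/\nu$ for an explicit $\nu\in[1,1+1/d]$. For small penalties above this value, the optimum is globally asymptotically stable. Below it, there is no stable fixed point. The proof separates the iteration into slow and fast variables, and shows that large excursions can only push the slow variable toward stability.

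**Keywords** Rigid registration · Rank constraint · Nonconvex ADMM · Duality gap · Global convergence

## 1 Introduction

In sensor network localization, multiview reconstruction and molecular conformation, a configuration of points is observed in overlapping pieces, each in its own coordinate frame. Rigid registration is the task of putting the pieces together. Its least-squares formulation is nonconvex, and global guarantees for it usually rest on a semidefinite relaxation being exact [2].

Ahmed and Chaudhury [3] proposed applying the alternating direction method of multipliers (ADMM) directly to the nonconvex problem. One attraction is that the output needs no rounding, which matters precisely when the relaxation is not exact. Yet the convergence theorem of Singh and Chaudhury [1] applies only when the nonconvex iterates coincide with those of a convex solver. We ask whether the nonconvex algorithm can solve instances that the relaxation cannot, without a good initial guess. We show that it can, and determine the smallest penalty for which it does so stably.

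### 1.1 Problem Statement

There are $N$ nodes, covered by $M\ge3$ patches $\mathcal P_1,\dots,\mathcal P_M$. Node $k\in\mathcal P_i$ has measured coordinates $x_{k,i}\in\mathbb R^d$ in the frame of patch $i$. We seek positions $z_k$, orthogonal matrices $O_i$ and translations $t_i$ that minimize
$$\sum_{i}\sum_{k\in\mathcal P_i}\|z_k-O_ix_{k,i}-t_i\|^2 .$$
Put $n=Md$, and view symmetric matrices in $\mathbb S^n$ as arrays of $d\times d$ blocks. Define the data matrix $C\in\mathbb S^n$ by
$$u^\top Cu=\min_{h\in\mathbb R^N,\ \tau\in\mathbb R^M}\ \sum_i\sum_{k\in\mathcal P_i}(h_k-u_i^\top x_{k,i}-\tau_i)^2,\qquad u=(u_1,\dots,u_M).\tag{1}$$
In terms of the Gram matrix $[G]_{ij}=O_i^\top O_j$, the problem becomes [2]
$$\min\ \operatorname{Tr}(CG)\quad\text{subject to}\quad G\in\Omega\cap\Theta,\tag{REG-SDP}$$
where $\Omega=\{G\succeq0:\operatorname{rank}G\le d\}$ and $\Theta=\{G\in\mathbb S^n:[G]_{ii}=I_d\text{ for all }i\}$. Our analysis allows any symmetric $C$.

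### 1.2 Algorithm

Given $\rho>0$ and arbitrary $H^0,\Lambda^0\in\mathbb S^n$, the iteration is
$$\begin{aligned}G^{k+1}&\in\Pi_\Omega\big(H^k-\rho^{-1}(C+\Lambda^k)\big),\\ H^{k+1}&=\Pi_\Theta\big(G^{k+1}+\rho^{-1}\Lambda^k\big),\\ \Lambda^{k+1}&=\Lambda^k+\rho\,(G^{k+1}-H^{k+1}).\end{aligned}\tag{REG-ADMM}$$
The projection $\Pi_\Omega$ keeps the positive parts of the $d$ largest eigenvalues, and $\Pi_\Theta$ resets the diagonal blocks to $I_d$.

We say that REG-ADMM *converges globally* if REG-SDP has a unique minimizer $G^*$ and, for every initialization and every way of breaking eigenvalue ties, $G^k\to G^*$ and $\Lambda^k$ converges.

### 1.3 Convex Relaxation of REG-SDP

Without the rank constraint, we obtain
$$\min\ \operatorname{Tr}(CG)\quad\text{subject to}\quad G\succeq0,\ G\in\Theta.\tag{C-SDP}$$
The relaxation is *tight* if the two programs have the same optimal value. Both values are continuous in $C$, so tight instances form a closed set. Following [1], we speak of *low noise* when the relaxation is tight and *high noise* otherwise. At high noise, no solution of C-SDP is feasible for REG-SDP.

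### 1.4 An Example

High noise in this sense can occur with arbitrarily small errors. Take five generic points $p_1,\dots,p_5$ in the plane, with patches
$$\{1,2,5\},\qquad\{1,2,3,4\},\qquad\{3,4,5\}.$$
Lift node 5 to a small height $\eta>0$. Each patch remains planar, so it has exact two-dimensional coordinates, and these can be chosen within $O(\eta^2)$ of the clean ones.

For these measurements the patches fit together exactly in $\mathbb R^3$, so C-SDP has value zero. An exact planar fit would need a point $p'$ with $\|p'-p_k\|^2=\|p_5-p_k\|^2+\eta^2$ for $k\le4$. Subtracting these equations from one another gives $p'=p_5$, which is impossible. Thus the relaxation fails on an open set of measurements that accumulates at the clean data.

Nevertheless, for each small $\rho$, REG-ADMM converges globally on this network for all measurement errors up to a constant times $\rho$ (Section 2.7).

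### 1.5 Contribution

Let $s_1\le s_2\le\cdots$ be the nontrivial eigenvalues of the dual certificate at the optimum (Section 2.2). The relaxation is tight exactly when $s_1\ge0$. Our results are as follows.

1. If $s_1>0$, then REG-ADMM converges globally for every $\rho<s_1/M$ (Theorem 1). This preliminary result gives nothing at the phase transition, where $s_1=0$.

2. Our main result is that global convergence persists at and beyond the transition. Under a generic regularity condition, it holds when $\rho$ is small relative to $s_2$ and $s_1\ge-(\nu-\varepsilon)\rho$ (Theorem 2). The constant $\nu\in[1,1+1/d]$ is computed from the eigenvector of $s_1$.

3. The constant $\nu$ is sharp for stability. Near the transition, the only fixed point is unstable if $-M\rho<s_1\le-(\nu+\varepsilon)\rho$, and there is none if $s_1<-M\rho$ (Theorem 3).

4. Along almost every noise direction, the algorithm tolerates strictly more noise than the relaxation (Theorem 4).

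The algorithm is unmodified, its penalty is fixed, and convergence refers to the iterates themselves.

### 1.6 Related Work

Singh and Chaudhury [1] proved that fixed points are KKT points, that the relaxation is tight near clean affinely rigid data, and that REG-ADMM then converges from a neighborhood of the optimum. For clean data and $\Lambda^0=0$ they allow any $H^0$, with a penalty that depends on $H^0$. They explain oscillations by the disappearance of fixed points, which occurs at $\rho=|s_1|/M$. Theorem 3 shows that stability is lost at a penalty about $M/\nu$ times larger.

Grussler and Giselsson [5] proved a similar local theorem for rank-constrained Douglas–Rachford splitting. They also observed convergence numerically in the presence of a duality gap, and suggested that a step size just small enough for a fixed point to exist might remove the dependence on initialization. Theorems 2 and 3 establish a corrected form of this suggestion for registration: the fixed point must also be stable. The low-rank extragradient results of Garber and Kaplan [6] require a warm start and a complementarity gap. Ding, Lu and Yang [7] show that, without strict complementarity, augmented Lagrangian subproblems can have high-rank solutions arbitrarily near a low-rank optimum.

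General analyses of nonconvex ADMM give stationarity or local convergence, usually with a large penalty and a smooth block [8, 9, 10]. See [11, 12] for recent nonsmooth results. For synchronization, the Burer–Monteiro landscape theorems of [13, 14] assume a tight relaxation, a well-conditioned certificate and a factorization rank above $d$. The power method guarantees of [15, 16] concern Gaussian models in the tight regime. We know of no earlier theorem giving global convergence of a rank-constrained splitting method on an open set of instances with a duality gap.

Some of our tools have precedents. Lemma 2 starts from the usual energy identity for convex ADMM [4]. Lemma 1(b) is in the spirit of the thresholding inequalities of Liu and Barber [17]. Lemma 7 uses the frozen-coefficient argument for slowly varying systems [18].

### 1.7 Organization

Section 2 contains the analysis, and Section 3 discusses its limits. Proofs of the auxiliary lemmas are collected in the Appendix.

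## 2 Convergence Analysis

Sections 2.1–2.3 develop estimates that hold at any noise level, and Section 2.4 applies them when $s_1>0$. We prove the main theorem in Section 2.5 and its converse in Section 2.6. Section 2.7 treats generic noise.

### 2.1 Notations and Preliminaries

We use the trace inner product and the Frobenius norm. Let $\mathcal D\subset\mathbb S^n$ be the space of block diagonal matrices. The map $\operatorname{bd}$ keeps the diagonal blocks of a matrix, and $\operatorname{off}$ keeps the remaining blocks.

For any initialization, $\Lambda^1=\operatorname{bd}\Lambda^0+\rho(\operatorname{bd}G^1-I)\in\mathcal D$. After discarding two iterations, we may therefore assume for all $k\ge0$ that
$$H^k=I+\operatorname{off}G^k,\qquad\Lambda^{k+1}=\Lambda^k+\rho(\operatorname{bd}G^{k+1}-I).$$
We regard $(G^k,\Lambda^k)\in\Omega\times\mathcal D$ as the state.

Fix a feasible $G^*$ with blocks $O_i^\top O_j$. Conjugation by $\operatorname{diag}(O_1,\dots,O_M)$ commutes with the iteration, so we work in the frame where
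$$G^*=XX^\top,\qquad X=(I_d,\dots,I_d)^\top.$$
Then $P_*=G^*/M$ and $Q=I-P_*$ are orthogonal projectors.

**Lemma 1.** *Let $G\in\Pi_\Omega(A)$ and $Z=G-A$. Then:*

*(a) $ZG=0$ and $Z\succeq-\lambda I$, where $\lambda$ is the $d$-th largest eigenvalue of $G$;*

*(b) $\langle G^*,Z\rangle\ge-M\langle Q,G\rangle$;*

*(c) $2M\langle Q,G\rangle\le\|G-G^*\|^2$, with equality if $G$ is feasible.*

### 2.2 Duality

A feasible $G^*$ is a *KKT point* if $S^*G^*=0$ for some $S^*=C+\Lambda^*$ with $\Lambda^*\in\mathcal D$. Necessarily $\Lambda^*=-\operatorname{bd}(CG^*)$. Every minimizer of REG-SDP is a KKT point, and a KKT point solves C-SDP if and only if its *certificate* $S^*$ is positive semidefinite [1, Section 2.2]. For $G\in\Theta$,
$$\langle C,G-G^*\rangle=\langle S^*,G\rangle.\tag{2}$$
We write $s_1\le s_2\le\dots\le s_{\max}$ for the eigenvalues of $S^*$ on the range of $Q$.

Given a KKT point, set
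$$E^k=G^k-G^*,\qquad Y^k=(\Lambda^k-\Lambda^*)/\rho,\qquad Z^*=S^*/\rho.$$
The matrix projected in step $k$ is $A^k=G^*-Z^*+\operatorname{off}E^k-Y^k$. Lemma 1(a) and the dual update give
$$(Z^*+F^k)\,G^{k+1}=0,\qquad Y^{k+1}=Y^k+\operatorname{bd}E^{k+1},\tag{3}$$
where
$$F^k=Y^k+E^{k+1}-\operatorname{off}E^k=Y^{k+1}+\operatorname{off}(E^{k+1}-E^k).$$
We measure the size of a step by
$$\Delta_k^2=\|\operatorname{off}(E^{k+1}-E^k)\|^2+\|\operatorname{bd}E^{k+1}\|^2.$$

**Lemma 2.** *Let $\bar Y\in\mathcal D$ have trace zero, and put $V_k=\|\operatorname{off}E^k\|^2+\|Y^k-\bar Y\|^2$. Then*
$$V_k-V_{k+1}\ge\Delta_k^2+2\langle G^{k+1},\,Z^*+\bar Y-MQ\rangle.$$

**Lemma 3.** *If $\Delta_k\le1/2$, then*
$$\|E^{k+1}\|^2+\|Y^{k+1}\|^2\le4\langle (Z^*)^2,G^{k+1}\rangle+6M\langle Q,G^{k+1}\rangle+6M\Delta_k^2.$$

Neither lemma assumes $S^*\succeq0$.

### 2.3 Fixed Point Analysis

A state is a *fixed point* if one iteration leaves it unchanged for some way of breaking ties. Since $\Pi_\Omega$ has a closed graph, the limit of a convergent trajectory is a fixed point. The next statement is essentially in [1, 5].

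**Proposition 1.** *A state $(G,\Lambda)$ is a fixed point if and only if $G$ is a KKT point with multiplier $\Lambda$ and $C+\Lambda\succeq-\rho MI$.*

*Proof.* The multiplier is unchanged exactly when $G\in\Theta$, and then the nonzero eigenvalues of $G$ equal $M$. Put $S=C+\Lambda$. If $G\in\Pi_\Omega(G-S/\rho)$, then Lemma 1(a) gives $SG=0$ and $S\succeq-\rho MI$. Conversely, these conditions make the range of $G$ a top $d$-dimensional eigenspace of $G-S/\rho$, with eigenvalue $M$. ∎

### 2.4 Convergence in Low Noise Regime

**Theorem 1.** *Let $G^*$ be a KKT point with $s_1>M\rho$, and put $\theta=1-M\rho/s_1$. Then REG-ADMM converges globally to $G^*$. With $\bar Y=0$, the sequence $V_k$ is nonincreasing and*
$$V_k\le V_0\Big(1+\frac{\theta\rho}{7s_{\max}}\Big)^{4V_0-k}.$$

*Proof.* By (2) and Lemma 1(c), $G^*$ is the unique minimizer. Since $MQ\preceq(1-\theta)Z^*$, Lemma 2 gives
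$$V_k-V_{k+1}\ge\Delta_k^2+2\theta\langle Z^*,G^{k+1}\rangle.$$
Hence at most $4V_0$ steps have $\Delta_k>1/2$. Put $\kappa=s_{\max}/\rho>M$. At every other step, Lemma 3 gives
$$V_{k+1}\le(4\kappa+6)\langle Z^*,G^{k+1}\rangle+6M\Delta_k^2\le\frac{7\kappa}{\theta}(V_k-V_{k+1}).$$
This proves the bound. Finally, $\operatorname{bd}E^{k+1}=Y^{k+1}-Y^k\to0$. ∎

### 2.5 Convergence beyond the Phase Transition

Let $v=(v_1,\dots,v_M)$ be a unit eigenvector for $s_1$ in the range of $Q$, so that $\sum_iv_i=0$. Define
$$\Gamma=\sum_iv_iv_i^\top,\qquad\nu=1+\lambda_{\min}(\Gamma),$$
$$\chi^2=\min_{B\in\mathbb S^d,\ w\in\mathbb R^d}\ \sum_i\|v_iv_i^\top-B-v_iw^\top-wv_i^\top\|^2.$$
Since $\operatorname{Tr}\Gamma=1$, we have $1\le\nu\le1+1/d$.

We have $\chi=0$ exactly when $(v_i-w)(v_i-w)^\top$ is independent of $i$ for some $w$, that is, when the $v_i$ take only two values. This case has to be excluded. If $s_1=0$ and $\chi=0$, then reflecting one of the two groups of patches along the difference of the two values produces a second minimizer.

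**Definition 1.** Let $0<\varepsilon\le1/2$. A KKT point is *$\varepsilon$-regular* if $s_2\ge\varepsilon s_{\max}>0$ and $\chi\ge\varepsilon$.

In Theorems 2 and 3 we assume that
$$G^*\text{ is an }\varepsilon\text{-regular KKT point},\qquad s_1\ge-c\,s_2,\qquad0<\rho\le c\,s_2,\tag{H}$$
where $c=(\varepsilon/(Md))^p$ and $p$ is a sufficiently large absolute constant.

**Theorem 2.** *Assume (H) and*
$$s_1\ge-(\nu-\varepsilon)\rho.$$
*Then $G^*$ is the unique minimizer of REG-SDP, and REG-ADMM converges to $(G^*,\Lambda^*)$ from every initialization. This fixed point is locally exponentially stable.*

When $s_1<0$, the relaxation is not tight, and the limit is not a solution of C-SDP.

The proof has three stages. First, a shifted energy confines every trajectory to a bounded set and keeps it near $G^*$ most of the time. Large excursions may still occur. Second, we isolate a slow part of the multiplier, which enters the linearized primal dynamics through a single scalar. An excursion can only increase this scalar, and its effect keeps that sign at all later times. Third, this lower bound on the scalar makes the fast dynamics stable, so a sufficiently late approach to $G^*$ is permanent.

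**Conventions.** Scaling $C,\Lambda,\rho$ together, we take $s_2=1$. In this section and the next, constants in $O(\cdot)$ are bounded by fixed powers of $Md/\varepsilon$. In particular, they do not depend on $\rho$ or on the initialization. Every smallness requirement below is met by taking $p$ large. Put
$$z=s_1/\rho,\qquad P=P_*+vv^\top,\qquad R=I-P,\qquad S_R=RS^*R.$$
Then $Z^*=z\,vv^\top+S_R/\rho$ and $R\preceq S_R\preceq R/\varepsilon$.

**The fast and slow subspaces.** Let $\mathcal T=\{T\in\mathbb S^n:T=PTP,\ v^\top Tv=0\}$. Its orthogonal projector is
$$\Pi F=PFP_*+P_*Fvv^\top,$$
which is a linear function of $PFP_*$. The elements of $\mathcal T$ are
$$T=\frac1MXBX^\top+\frac1{\sqrt{2M}}\big(vw^\top X^\top+Xwv^\top\big),\qquad B\in\mathbb S^d,\ w\in\mathbb R^d.$$
Using $\sum_iv_i=0$, we compute
$$\|T\|^2=\|B\|^2+\|w\|^2,\qquad M\|\operatorname{bd}T\|^2=\|B\|^2+w^\top(I_d+\Gamma)w.\tag{4}$$
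Let $\Pi_v$ be the projector of $\mathcal T$ onto its $w$-part, and let $\mathcal K=\Pi\circ\operatorname{bd}$ on $\mathcal T$. By (4), $M\mathcal K$ is the identity on the $B$-part and acts as $I_d+\Gamma$ on the $w$-part.

Let $\pi$ be the orthogonal projector onto $\mathcal Y=\mathcal D\cap\mathcal T^\perp$, and put $e=\pi(vv^\top)$. The orthogonal complement of $\mathcal Y$ in $\mathcal D$ is $\operatorname{bd}\mathcal T$, so $\|e\|=\chi\in[\varepsilon,1]$. For $y\in\mathcal Y$,
$$PyP=\langle e,y\rangle\,vv^\top,\qquad\operatorname{Tr}y=\langle y,G^*\rangle=0.\tag{5}$$
For $Y\in\mathcal D$, write $Y-\pi Y=\operatorname{bd}T$ with $T\in\mathcal T$. Then $\|Y-\pi Y\|^2=\langle\Pi Y,T\rangle$, and (4) gives
$$\|\Pi Y\|\le\|Y-\pi Y\|\le\sqrt M\,\|\Pi Y\|.\tag{6}$$
Finally, for $G\in\Omega$, put $E=G-G^*$ and $q=v^\top Gv$. By Lemma 1(c),
$$E=\Pi E+q\,vv^\top+(G-PGP),\qquad0\le q\le\frac{\|E\|^2}{2M},\qquad\|G-PGP\|\le2\|RG\|.\tag{7}$$

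**Lemma 4.** *Assume (H). Every feasible $G$ satisfies $\|G-G^*\|=O(\|RG\|)$ and $\langle C,G-G^*\rangle\ge\alpha\|G-G^*\|^2$, where $\alpha>0$ does not depend on $G$.*

*Proof.* Here $\operatorname{bd}E=0$. Applying $\pi$ to (7) gives $q\chi\le2\|RG\|$. Applying $\operatorname{bd}$ and using (4) then gives $\Pi E=O(\|RG\|)$. This proves the first claim.

By (2), $\langle C,E\rangle\ge s_1q+\langle R,G\rangle\ge-c\|E\|^2+\|RG\|^2/M$. The second claim follows because $c$ is small. ∎

**Lemma 5 (Confinement).** *Assume (H) and $|z|\le M$. On every trajectory, for all sufficiently large $k$ and all $\ell\ge1$,*
$$\|E^k\|+\|Y^k\|=O(1),\qquad\sum_{j=k}^{k+\ell}\|E^j\|^2=O(1+\rho\ell).$$

*Proof.* Take $\bar Y=(2M+1)e/\chi^2$ in Lemma 2. By (5), $\operatorname{Tr}\bar Y=0$ and $P\bar YP=(2M+1)vv^\top$. Young's inequality gives
$$\bar Y-P\bar YP\succeq-\Big(\|\bar Y\|+\frac1{4\rho}\Big)R-4\rho\|\bar Y\|^2P.$$
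Since $Q=vv^\top+R$ and $z\ge-M$, it follows for small $\rho$ that
$$Z^*+\bar Y-MQ\succeq vv^\top+\frac1{2\rho}R-4\rho\|\bar Y\|^2I.$$
Also $\operatorname{Tr}G^{k+1}\le n+\sqrt n\,\Delta_k$. Hence, for some $K_1=O(1)$,
$$V_{k+1}\le V_k-J_k+K_1\rho,\qquad J_k=\tfrac12\Delta_k^2+v^\top G^{k+1}v+\rho^{-1}\langle R,G^{k+1}\rangle.\tag{8}$$

If $J_k>2K_1\rho$, then $V_{k+1}\le V_k-K_1\rho$. If $J_k\le2K_1\rho$, then $\Delta_k\le1/2$, $\langle Q,G^{k+1}\rangle\le J_k$, and
$$\langle(Z^*)^2,G^{k+1}\rangle\le M^2v^\top G^{k+1}v+(\varepsilon\rho)^{-2}\langle R,G^{k+1}\rangle=O(1).$$
In this second case, Lemma 3 gives $V_{k+1}\le K_2$ for some $K_2=O(1)$. The first case cannot persist forever, so $V_k\le K_2$ for all large $k$. This bounds $\operatorname{off}E^k$ and $Y^k$, and therefore also $\operatorname{bd}E^k=Y^k-Y^{k-1}$.

For such $k$ we have $\|E^{k+1}\|^2=O(J_k)$. Indeed, if $\Delta_k\le1/2$, this follows from (19) in the proof of Lemma 3. Otherwise $J_k\ge1/8$, and it follows from boundedness. Summing (8) completes the proof. ∎

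We now write
$$y_k=\pi Y^k,\qquad t_k=z+\langle e,y_k\rangle,\qquad q_k=v^\top G^kv,\qquad\phi_k=\|E^k\|+\|E^{k+1}\|.$$
Define $\mathcal H:\mathcal Y\to\mathcal Y$ by
$$\mathcal Hy=\pi\big(S_R^\dagger yG^*+G^*yS_R^\dagger\big),$$
where $\dagger$ denotes the pseudoinverse. Then $\langle y',\mathcal Hy\rangle=2\operatorname{Tr}(X^\top y'S_R^\dagger yX)$, so $\mathcal H$ is self-adjoint. By (5), $PyX=0$, and $\|yX\|=\|y\|$ because $y$ is block diagonal. Thus the spectrum of $\mathcal H$ lies in $[2\varepsilon,2]$.

**Lemma 6 (Slow variable).** *Assume (H) and $|z|\le M$. At any step where $E^k,E^{k+1},Y^k$ are $O(1)$,*
$$Y^k-y_k=O(\phi_k),\qquad RG^{k+1}=-\rho S_R^\dagger y_kG^*+O(\rho\phi_k),\tag{9}$$
$$y_{k+1}=(I-\rho\mathcal H)y_k+q_{k+1}e+O(\rho\phi_k).\tag{10}$$
*Consequently, every trajectory satisfies $t_k\ge z-O(\sqrt\rho)$ for all large $k$.*

*Proof.* Multiplying the first equation of (3) on the left by $P$ gives
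$$z\,vv^\top E^{k+1}+PF^kG^{k+1}=0.\tag{11}$$
Since $F^k=Y^k+O(\phi_k)$ and $G^{k+1}=MP_*+O(\phi_k)$, we get $PY^kP_*=O(\phi_k)$. With (6), this is the first part of (9). Multiplying (3) by $S_R^\dagger$ instead gives $RG^{k+1}=-\rho S_R^\dagger F^kG^{k+1}$, and hence the second part.

Because $G^*R=0$, (9) implies $RG^{k+1}R=O(\rho\phi_k)$. Using $G-PGP=RG+GR-RGR$ in (7), we find
$$\pi E^{k+1}=q_{k+1}e-\rho\mathcal Hy_k+O(\rho\phi_k).$$
This proves (10).

Start counting at a time after which Lemma 5 applies, and put $\mathcal A=I-\rho\mathcal H$. Then $0\preceq\mathcal A\preceq(1-2\varepsilon\rho)I$. Iterating (10) gives
$$\langle e,y_k\rangle=\langle e,\mathcal A^ky_0\rangle+\sum_{j<k}q_{j+1}\langle e,\mathcal A^{k-1-j}e\rangle+O\Big(\rho\sum_{j<k}(1-2\varepsilon\rho)^{k-1-j}\phi_j\Big).\tag{12}$$
The first term tends to zero. Every summand of the second term is nonnegative, since $q_{j+1}\ge0$ and $\mathcal A\succeq0$.

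For the last term, split the sum into blocks of length $\lceil1/\rho\rceil$, counted backward from $k$. Lemma 5 and Cauchy–Schwarz give $\sum\phi_j=O(\rho^{-1/2})$ on each block. The weights on block $i=0,1,\dots$ are at most $\exp(-2\varepsilon i)$. So the last term is $O(\sqrt\rho)$. ∎

We turn to the fast variables. For $t>-M$, let $\mathcal M(t)$ be the linear map $(T,U)\mapsto(T',U')$ on $\mathcal T^2$ defined by
$$(MI+t\Pi_v)T'=M\big((I-\mathcal K)T-U\big),\qquad U'=U+\mathcal KT'.\tag{13}$$

**Lemma 7.** *Let $\mathcal I=[-\nu+\varepsilon/2,\,K]$, where $0\le K=O(1)$. There are norms $|\cdot|_t$ on $\mathcal T^2$ and a number $\gamma\in(0,1/2]$ with $1/\gamma=O(1)$ such that, for $t,t'\in\mathcal I$,*
$$\|x\|\le|x|_t=O(\|x\|),\qquad|\mathcal M(t)x|_t\le(1-\gamma)|x|_t,\qquad|x|_{t'}=|x|_t+O(|t-t'|\,\|x\|).$$

*Proof of Theorem 2.* By Lemma 4, $G^*$ is the unique minimizer. If $z>M$, Theorem 1 gives the remaining claims. So assume $-\nu+\varepsilon\le z\le M$.

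By Lemmas 5 and 6, after finitely many steps the errors $E^k,Y^k$ are $O(1)$, and $t_k$ stays in an interval $\mathcal I$ as in Lemma 7. We consider only such $k$. Put
$$T^k=\Pi E^k,\qquad U^k=\Pi Y^k,\qquad x_k=(T^k,U^k),\qquad r_k=\|E^k-T^k\|,$$
$$\delta_k=\phi_k^2+\rho\phi_k+\rho\|y_k\|.$$

*Step 1: The fast recursion.* By (7) and (9), $r_{k+1}=O(\delta_k)$. Multiplying (11) on the right by $P_*$ gives
$$z\,vv^\top E^{k+1}P_*+MPF^kP_*+PF^kE^{k+1}P_*=0.$$
In the last term, substitute $F^k=y_k+O(\phi_k)$ and $E^{k+1}=PE^{k+1}+RG^{k+1}$. By (5) and (9), that term equals $\langle e,y_k\rangle vv^\top E^{k+1}P_*+O(\delta_k)$. Therefore
$$t_k\Pi_vT^{k+1}+M\,\Pi F^k=O(\delta_k).$$
The definitions also give
$$\Pi F^k=U^k+T^{k+1}-(I-\mathcal K)T^k+O(r_k),\qquad U^{k+1}=U^k+\mathcal KT^{k+1}+O(r_{k+1}).$$
As $M+t_k\ge1$, we conclude that $x_{k+1}=\mathcal M(t_k)x_k+O(r_k+\delta_k)$.

Both $t_{k+1}-t_k$ and $x_{k+1}$ are $O(\phi_k)$. Lemma 7 thus yields, for some $1\le K_3=O(1)$,
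$$|x_{k+1}|_{t_{k+1}}\le(1-\gamma)|x_k|_{t_k}+K_3r_k+O(\delta_k).$$
Define $a_k=|x_k|_{t_k}+2K_3r_k$. By (6), $a_k$ is within a factor $O(1)$ of $\|E^k\|+\|Y^k-y_k\|$. We have shown that
$$a_{k+1}\le(1-\gamma)a_k+O(\delta_k).\tag{14}$$

*Step 2: The projection cannot jump.* Inequality (14) is useful only if $E^{k+1}$ is known to be small. Since $G^*\in\Omega$, we have $\|G^{k+1}-A^k\|\le\|G^*-A^k\|$. Hence
$$\|E^{k+1}\|^2\le2\langle E^{k+1},A^k-G^*\rangle=-2\langle G^{k+1},Z^*+y_k\rangle+O(a_k\|E^{k+1}\|).$$
By (5), (7) and (9), $\langle G^{k+1},Z^*+y_k\rangle\ge t_kq_{k+1}-O(\rho)$. Moreover, $t_k\ge-2$ and $4q_{k+1}\le\frac23\|E^{k+1}\|^2$, because $M\ge3$. It follows that
$$\phi_k=O(a_k+\sqrt\rho).\tag{15}$$

*Step 3: Trapping.* Suppose $a_k\le\rho^{1/4}$. By (15) and $\phi_k=O(a_k+a_{k+1})$,
$$\phi_k^2+\rho\phi_k=O(\rho^{1/4})(a_k+a_{k+1}).$$
For small $\rho$, (14) then gives
$$a_{k+1}\le(1-\gamma/2)a_k+O(\rho\|y_k\|).\tag{16}$$
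In particular, $a_{k+1}\le\rho^{1/4}$.

By Lemma 5, there are arbitrarily large $k$ with $\phi_k=O(\sqrt\rho)$. At such a time, (9) gives $a_k=O(\sqrt\rho)\le\rho^{1/4}$. So (16) holds from then on, and eventually $a_k=O(\rho)$.

*Step 4: Convergence.* Now $q_{k+1}=O(\rho\phi_k)$, and $\phi_k=O(a_k+\rho\|y_k\|)$ by (16). Equation (10) gives
$$\|y_{k+1}\|\le(1-2\varepsilon\rho)\|y_k\|+O(\rho a_k+\rho^2\|y_k\|).$$
Put $L_k=\|y_k\|+\sqrt\rho\,a_k$. Adding $\sqrt\rho$ times (16), we obtain
$$L_{k+1}\le\big(1-2\varepsilon\rho+O(\rho^{3/2})\big)\|y_k\|+\big(1-\gamma/2+O(\sqrt\rho)\big)\sqrt\rho\,a_k\le(1-\varepsilon\rho)L_k.\tag{17}$$
Therefore $E^k\to0$ and $Y^k\to0$.

It remains to prove stability. Since $z>-M$, the top $d$ eigenvalues of $G^*-Z^*$ are positive and separated from the others, so the update is smooth near $(G^*,\Lambda^*)$. For a state close enough to this point, $t_k,t_{k+1}\in\mathcal I$ and $a_k,a_{k+1}\le\rho$. The derivation of (17) then applies directly. As $L_k$ is equivalent to the distance from the fixed point, this proves local exponential stability. ∎

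### 2.6 Oscillations in High Noise Regime

**Theorem 3.** *Assume (H).*

*(a) If $-M\rho<s_1\le-(\nu+\varepsilon)\rho$, then all trajectories are bounded, $(G^*,\Lambda^*)$ is the only fixed point, and it is unstable.*

*(b) If $s_1<-M\rho$, then there is no fixed point, and no trajectory $(G^k,\Lambda^k)$ converges.*

*Proof.* We first show that $(G^*,\Lambda^*)$ is the only fixed point when $|z|\le M$. Apply Lemmas 5 and 6 to a constant trajectory, with errors $E,Y$ and $y=\pi Y$. By Lemma 4 and (9), $\|E\|=O(\rho\|y\|+\rho\|E\|)$, so $\|E\|=O(\rho\|y\|)$. Since $y=O(1)$, (10) gives
$$2\varepsilon\rho\|y\|=O(\|E\|^2+\rho\|E\|)=O(\rho^2\|y\|).$$
Thus $y=0$. Then $E=0$, and $Y=0$ by (9).

For (b), Proposition 1 shows that a fixed point for $\rho$ is also fixed for the larger penalty $\rho'=-s_1/M$. This penalty satisfies (H) with $z=-M$, so the fixed point must be $(G^*,\Lambda^*)$. But Proposition 1 excludes that point when $s_1<-M\rho$.

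In (a), boundedness follows from Lemma 5. As the update is smooth near the fixed point, it remains to find an eigenvalue of its Jacobian outside the closed unit disk.

The tangent space of $\Omega$ at $G^*$ is $\widehat{\mathcal T}=\{E:QEQ=0\}$. Let $\widehat\Pi$ be its orthogonal projector. On this space, put $\widehat{\mathcal K}=\widehat\Pi\circ\operatorname{bd}$ and $\mathcal ZE=Z^*E+EZ^*$. Linearizing (3) gives
$$(MI+\mathcal Z)E'=M\big((I-\widehat{\mathcal K})E-\widehat\Pi Y\big),\qquad Y'=Y+\operatorname{bd}E'.$$
Let $0<|\lambda|<1$. Substituting $Y=\operatorname{bd}E/(1-\lambda)$ shows that $1/\lambda$ is an eigenvalue whenever
$$\Psi(\lambda)=MI+\mathcal Z-\lambda M(I-\widehat{\mathcal K})+\frac{\lambda M}{1-\lambda}\widehat{\mathcal K}$$
is singular. Note that $\Psi(0)$ is invertible, since $z>-M$.

The operator $\mathcal Z$ equals $z\Pi_v$ on $\mathcal T$, and it is at least $1/\rho$ on the orthogonal complement of $\mathcal T$ in $\widehat{\mathcal T}$. On the disk $|\lambda|\le1-\varepsilon/(4M)$, all other terms of $\Psi$ are $O(1)$. The complementary block is therefore invertible there. The Schur complement on $\mathcal T$ is analytic and equals $\Psi_0(\lambda)+O(\rho)$, where by (4) the operator $\Psi_0$ is diagonal with entries
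$$\frac{(M-m)\lambda^2-(2M+t-2m)\lambda+(M+t)}{1-\lambda}.\tag{18}$$
Here $(m,t)=(1,0)$ on the $B$-part. On the $w$-part, $t=z$ and $m$ runs over the eigenvalues of $I_d+\Gamma$.

For $m=\nu$ and $t=z$, the product of the roots of the numerator is
$$\frac{M+z}{M-\nu}\in\Big(0,\ 1-\frac\varepsilon M\Big].$$
So one root has modulus at most $1-\varepsilon/(2M)$.

The numerators have at most $2d+2$ distinct roots in total. We can therefore choose a radius in $[1-\varepsilon/(2M),\,1-\varepsilon/(4M)]$ that differs from all their moduli by at least $\varepsilon/(40Md)$. On the circle of this radius, $\Psi_0^{-1}=O(1)$. For small $\rho$, the straight-line homotopy from $\Psi_0$ to the Schur complement is thus invertible on the circle. By the argument principle, their determinants have the same number of zeros inside it. Hence $\Psi(\lambda)$ is singular for some $0<|\lambda|<1$. ∎

Since $\varepsilon$ can be taken arbitrarily small, Theorems 2 and 3 identify the critical penalty. As $s_1/s_2\uparrow0$, with $M,d$ fixed and with $\chi$ and $s_2/s_{\max}$ bounded below, global asymptotic stability sets in at
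$$\rho_c=(1+o(1))\,\frac{|s_1|}{1+\lambda_{\min}(\Gamma)}.$$

### 2.7 Generic Noise

Call a tight instance *nondegenerate* if it has a minimizer with either $s_1>0$, or $s_1=0<s_2$ and $\chi>0$.

**Proposition 2.** *A nondegenerate tight instance $\bar C$ has a neighborhood $\mathcal U$ and constants $b,\rho_0>0$ with the following property. For $0<\rho\le\rho_0$, REG-ADMM converges globally for every $C\in\mathcal U$ that is tight or satisfies $\|C-\bar C\|\le b\rho$.*

*Proof.* Let $\bar G$ be the minimizer for $\bar C$. By (2) and Lemma 1(c), or by Lemma 4, there is $\alpha>0$ such that $\langle\bar C,G-\bar G\rangle\ge\alpha\|G-\bar G\|^2$ for all feasible $G$. Thus any minimizer $G^*$ for $C$ satisfies $\|G^*-\bar G\|\le\|C-\bar C\|/\alpha$. Its certificate $C-\operatorname{bd}(CG^*)$ therefore differs from that of $\bar G$ by at most a constant times $\|C-\bar C\|$.

If $s_1>0$ at $\bar C$, then $s_1$ is bounded away from zero nearby, and Theorem 1 applies. Otherwise, $G^*$ is $\varepsilon$-regular near $\bar C$ for a fixed $\varepsilon$, and $s_2$ is bounded away from zero. For small $b$, either hypothesis on $C$ gives $s_1\ge-\rho/2$. Since $\nu-\varepsilon\ge1/2$, Theorem 2 applies. ∎

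For the clean network of Section 1.4, $\Lambda^*=0$. By (1), the null vectors of $C$ are the patchwise gradients of the functions on the five nodes that are affine on each patch. Only the four-point patch imposes a constraint. Modulo constants, the null space therefore has dimension $3=d+1$, so $s_1=0<s_2$.

The extra null vector comes from the indicator function of node 5. Its three gradients are a nonzero normal to $p_1p_2$, zero, and a nonzero normal to $p_3p_4$. They are distinct, so $\chi>0$. Proposition 2 now proves the claim made in Section 1.4.

**Lemma 8.** *The degenerate tight instances lie in a semialgebraic subset $\mathcal B\subset\mathbb S^n$ of codimension at least two, which is invariant under adding elements of $\mathcal D$.*

**Theorem 4.** *Let $C_0$ be a clean data matrix of nullity $d$, and put $C_\sigma=C_0+\sigma W$. For almost every $W\in\mathbb S^n$, the following holds. If*
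$$\sigma_*=\inf\{\sigma>0:\text{C-SDP is not tight for }C_\sigma\}$$
*is finite, there are $b,\rho_0>0$ such that for every $0<\rho\le\rho_0$:*

*(a) REG-ADMM converges globally for all $\sigma\in[0,\sigma_*+b\rho]$;*

*(b) C-SDP is not tight for any $\sigma\in(\sigma_*,\sigma_*+b\rho]$.*

*If every patch contains all $N\ge Md+2$ nodes, the same holds for coordinate noise $x_{k,i}+\sigma\xi_{k,i}$, for almost every $(\xi_{k,i})$.*

*Proof.* The directions $W$ whose ray meets $\mathcal B$ at some $\sigma>0$ form the image of $\mathcal B\times(0,\infty)$ under $(C,\sigma)\mapsto(C-C_0)/\sigma$. This semialgebraic set has codimension at least one, and hence measure zero.

For any other $W$, the instances $C_\sigma$ with $0\le\sigma\le\sigma_*$ are tight and nondegenerate. At $\sigma=0$ this holds because $s_1>0$. Cover this compact path by finitely many neighborhoods from Proposition 2, including one centered at $C_{\sigma_*}$. Taking $\rho_0$ small gives (a).

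The set of $\sigma>0$ for which tightness fails is open and semialgebraic, with infimum $\sigma_*$. It therefore contains an interval with left endpoint $\sigma_*$. Decreasing $\rho_0$ gives (b).

For coordinate noise with full patches, (1) gives $C=\operatorname{bd}(\Xi\Xi^\top)-\Xi\Xi^\top/M$. Here $\Xi\in\mathbb R^{n\times(N-1)}$ holds the centered coordinates, in an orthonormal basis of the zero-sum subspace of $\mathbb R^N$. Thus $C\in\mathcal B$ exactly when $-\Xi\Xi^\top/M\in\mathcal B$. The map $\Xi\mapsto\Xi\Xi^\top$ is a submersion where $\Xi$ has rank $n$, and the remaining $\Xi$ have codimension $N-n\ge2$. So the measurements with $C\in\mathcal B$ have codimension at least two, and the same argument applies. ∎

The last case includes the setting simulated in [1], where $M=3$, $d=2$, $N=10$ and the noise is Gaussian.

## 3 Conclusion

Tightness of the relaxation is not the limit of global convergence for REG-ADMM. For generic noise, the algorithm finds the least-squares optimum from every initialization up to the phase transition and for some distance past it. There, the smallest usable penalty is set by the stability of the optimum, at $\rho\approx|s_1|/\nu$, and not by the existence of a fixed point, at $\rho=|s_1|/M$.

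The results have three limitations. The window $|s_1|\le cs_2$ is polynomially small in $Md/\varepsilon$. In the range of Theorem 3(a), we prove instability but do not describe the attractor. Finally, the sign argument in (12) uses the fact that only one eigenvalue of the certificate is small. This is generic by Lemma 8, but it fails for patch systems with several affine flexes. We do not know whether Theorem 2 extends to them.

## 4 Appendix

### 4.1 Proof of Lemma 1

Let $P_A$ be the projector onto the $d$ eigenvectors selected by $\Pi_\Omega$. In an eigenbasis of $A$, one reads off
$$ZG=0,\qquad G\succeq\lambda P_A,\qquad Z\succeq-\lambda(I-P_A).$$
This proves (a). Since $P_*$ and $P_A$ both have rank $d$, we have $\langle P_*,I-P_A\rangle=\langle Q,P_A\rangle$. Hence
$$\langle G^*,Z\rangle\ge-M\lambda\langle Q,P_A\rangle\ge-M\langle Q,G\rangle,$$
which is (b).

For (c), let $g_1,\dots,g_d$ be the largest eigenvalues of $G$. Expanding the square gives
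$$\|G-G^*\|^2=\sum_{i=1}^d(g_i-M)^2+2M\langle Q,G\rangle.$$
If $G$ is feasible, every $g_i$ equals $M$. ∎

### 4.2 Proof of Lemma 2

Apply the identity $\|a\|^2-\|b\|^2=\|b-a\|^2-2\langle b,b-a\rangle$ to both terms of $V_k$. Since block diagonal and off-diagonal matrices are orthogonal,
$$V_k-V_{k+1}=\Delta_k^2-2\langle E^{k+1},F^k-\bar Y\rangle.$$
Put $Z=G^{k+1}-A^k=Z^*+F^k$. We have $\langle G^{k+1},Z\rangle=0$ and $\langle G^*,Z^*+\bar Y\rangle=\operatorname{Tr}\bar Y=0$. Therefore
$$V_k-V_{k+1}=\Delta_k^2+2\langle G^{k+1},Z^*+\bar Y\rangle+2\langle G^*,Z\rangle.$$
Now apply Lemma 1(b). ∎

### 4.3 Proof of Lemma 3

Write $G^{k+1}=\Phi\Phi^\top$, where $\Phi\in\mathbb R^{n\times d}$ has blocks $\Phi_i$. Since $\Delta_k\le1/2$, we have $\frac12I_d\preceq\Phi_i\Phi_i^\top\preceq\frac32I_d$. Thus $\Phi^\top\Phi\preceq\frac{3M}2I_d$, and $\|Y\Phi\|^2\ge\frac12\|Y\|^2$ for $Y\in\mathcal D$.

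By (3), $Y^{k+1}\Phi=-Z^*\Phi-\operatorname{off}(E^{k+1}-E^k)\Phi$. Hence
$$\|Y^{k+1}\|^2\le4\langle(Z^*)^2,G^{k+1}\rangle+6M\|\operatorname{off}(E^{k+1}-E^k)\|^2.$$
Next, $[E^{k+1}]_{ij}=\Phi_i(\Phi_j-\Phi_i)^\top+[E^{k+1}]_{ii}$ and $\sum_{i,j}\|\Phi_j-\Phi_i\|^2=2M\langle Q,G^{k+1}\rangle$. Therefore
$$\|E^{k+1}\|^2\le6M\langle Q,G^{k+1}\rangle+2M\|\operatorname{bd}E^{k+1}\|^2.\tag{19}$$
Adding the two bounds proves the lemma. ∎

### 4.4 Proof of Lemma 7

By (4), the map (13) splits orthogonally into $2\times2$ blocks
$$\begin{pmatrix}1&0\\ m/M&1\end{pmatrix}\begin{pmatrix}\dfrac{M-m}{M+\tau}&-\dfrac{M}{M+\tau}\\[2mm]0&1\end{pmatrix}.$$
On the $B$-part, $(m,\tau)=(1,0)$. On the $w$-part, $\tau=t$ and $m\in[\nu,2]$. In both cases, $\tau+m\ge\varepsilon/2$ and $1\le M+\tau=O(1)$.

The characteristic polynomial $f$ of a block satisfies
$$0<f(0)=1-\frac{\tau+m}{M+\tau}<1,\qquad f(1)=\frac m{M+\tau},\qquad f(-1)=2+\frac{2M-3m}{M+\tau}\ge2.$$
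So both roots lie in the open unit disk. Nonreal roots have modulus $\sqrt{f(0)}$. A real root $\mu$ satisfies $1-\mu\ge f(1)/2$ and $1+\mu\ge f(-1)/2$. Hence the spectral radius is at most some $r<1$ with $1/(1-r)=O(1)$, uniformly on $\mathcal I$.

Triangularizing each block gives $\|\mathcal M(t)^j\|=O(jr^{j-1})$ for $j\ge1$. Therefore
$$\mathcal N(t)=\sum_{j\ge0}(\mathcal M(t)^j)^\top\mathcal M(t)^j$$
satisfies $I\preceq\mathcal N(t)=O(1)$ and $\mathcal M^\top\mathcal N\mathcal M=\mathcal N-I$. Termwise differentiation gives $\mathcal N'(t)=O(1)$. The norms $|x|_t=\langle x,\mathcal N(t)x\rangle^{1/2}$ have the three required properties. ∎

### 4.5 Proof of Lemma 8

Every tight instance has the form $C=S-\Lambda$, where $\Lambda\in\mathcal D$, $S\succeq0$, and $SG=0$ for some feasible $G$. Put $n'=(M-1)d$. The choices of $G$, $\Lambda$ and $S$ contribute the dimensions
$$\frac{(M-1)d(d-1)}2+\frac{Md(d+1)}2+\frac{n'(n'+1)}2=\frac{n(n+1)}2.$$

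If $s_1=s_2=0$, then $S$ has corank at least two on an $n'$-dimensional space. This lowers the dimension by at least three.

If $s_1=0<s_2$ and $\chi=0$, then the blocks of $v$ take two values and sum to zero. So $v$ is a unit vector in one of finitely many $d$-dimensional subspaces. The choices of $S$ then have dimension at most $d-1+n'(n'-1)/2$. This lowers the dimension by at least $n'-d+1\ge2$.

Let $\mathcal B$ be the image of these two semialgebraic families under $(G,\Lambda,S)\mapsto S-\Lambda$. It has codimension at least two, and it is invariant under $\mathcal D$ because $\Lambda$ is unrestricted. ∎
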